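# A Short Proof of the Global Strong Convexity Criterion for Time-of-Arrival-Based Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pun and So showed that the squared-range least-squares objective of source localization has an everywhere positive definite Hessian if and only if the anchors, the source, and the noise satisfy one explicit inequality. We give a self-contained proof of this equivalence in a few lines, valid for every dimension, anchor configuration, and noise vector. Each residual is the squared distance to the centroid of the anchors minus an affine function. These affine functions have a constant sum, which can be read off at the source. The objective therefore splits into a fourth power and a quadratic, and the quadratic alone decides convexity. The splitting itself is known, and our contribution is the short route through it to the criterion. When the anchors affinely span the space, the same affine functions also give a short proof of a sharper form of Pun and So's estimation error bound.

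*Keywords:* source localization, time of arrival (TOA), global strong convexity, least squares

## 1. Introduction

Recovering a position from its distances to known points is a basic task in wireless positioning. Let $\boldsymbol a_1,\dots,\boldsymbol a_m\in\mathbb R^d$ be known anchors and let $\boldsymbol x^\star\in\mathbb R^d$ be an unknown source. Multiplying the arrival times by the signal speed gives the ranges

$$
r_i=\|\boldsymbol x^\star-\boldsymbol a_i\|+w_i,\qquad i=1,\dots,m,
$$

where $\boldsymbol w\in\mathbb R^m$ is the noise. A standard estimator [1, 2] fits the squares of these ranges:

$$
\min_{\boldsymbol x\in\mathbb R^d}\ f(\boldsymbol x):=\sum_{i=1}^m\left(\|\boldsymbol x-\boldsymbol a_i\|^2-r_i^2\right)^2. \tag{LS}
$$

Every summand with $r_i\neq0$ is non-convex. Nevertheless, the sum can be strongly convex on all of $\mathbb R^d$, and Pun and So [5, Theorem 1] determined exactly when this happens. The purpose of this note is to simplify the proof of their theorem.

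### 1.1. Related Works

The proof in [5] is the only one in the literature that we are aware of. It differentiates $f$ twice, rewrites the Hessian by two completions of squares, and expresses its smallest eigenvalue as a minimum over unit vectors. For each unit vector, it then minimizes an auxiliary function by computing that function's gradient and Hessian. The last two steps can be bypassed using the expansion of the Hessian about the centroid in [5, Proposition 1]. That expansion, however, is derived from the rewritten Hessian, so it rests on the first two steps and adds a matrix-valued calculation.

Centering the anchors is also familiar from algorithms for (LS). Following Zhou [7], Larsson et al. [3, Section III] use it to remove the second-degree terms from the gradient, and then reduce (LS) to an eigenvalue problem.

The closest work to our argument is that of Ouyang, Kong, and Qi [4, Theorem 1]. They write $f$, in multidimensional scaling coordinates, as the square of a radial quadratic plus a linear least-squares term. This is a weighted form of an objective of Trosset and Priebe [6]. Our identity (4) appears, in different notation, as an intermediate line of their proof. They obtain it by term-by-term expansion, with constants expressed through the distance matrix of the anchors, and use their formula for a trust-region method. To our knowledge, it has not been used to prove the convexity criterion.

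Finally, the fact that each residual is $\|\boldsymbol x\|^2$ plus an affine function is classical, and it underlies the reformulations in [1, 2].

### 1.2. Our Contributions

- *Convexity:* We prove the criterion of [5] in both directions, with no restriction on the dimension, the anchors, or the noise (see Theorem 1). The simplification is to work with the affine parts of the residuals without expanding them, and to find their constant sum by a single evaluation at $\boldsymbol x^\star$. This produces the quantity in the criterion directly from its definition. The proof needs no completion of squares, no auxiliary minimization, and no differentiation of the original sum (LS).

- *Estimation:* For anchors that affinely span $\mathbb R^d$, the same affine functions give a short proof of the error bound in [5, Theorem 2]. The resulting bound is sharper and does not depend on the ordering of the anchors (see Theorem 2).

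### 1.3. Notation

The norm $\|\cdot\|$ is Euclidean, $\boldsymbol I$ is the identity matrix, and $\boldsymbol 1$ is the all-ones vector. For a symmetric matrix $\boldsymbol A$, its least eigenvalue is $\lambda_{\min}(\boldsymbol A)$, and $\boldsymbol A\succ\boldsymbol 0$ (resp. $\boldsymbol A\succeq\boldsymbol 0$) means that it is positive definite (resp. semidefinite). The centroid and the scatter matrix of the anchors are

$$
\boldsymbol c:=\frac1m\sum_{i=1}^m\boldsymbol a_i,\qquad
\boldsymbol S:=\sum_{i=1}^m(\boldsymbol a_i-\boldsymbol c)(\boldsymbol a_i-\boldsymbol c)^T.
$$

## 2. Optimization Landscape

We state the criterion as in [5]. The symbol $R^2$ denotes a real number, which may be negative.

**Theorem 1** (Pun and So). *Let $d,m\ge1$, and let the anchors, the source, and the noise be arbitrary. Set*

$$
R^2:=\|\boldsymbol x^\star-\boldsymbol c\|^2+\frac1m\sum_{i=1}^m\left(2w_i\|\boldsymbol x^\star-\boldsymbol a_i\|+w_i^2\right). \tag{1}
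$$

*Then $\nabla^2f(\boldsymbol x)\succ\boldsymbol 0$ holds at every $\boldsymbol x\in\mathbb R^d$ if and only if*

$$
R^2<\frac2m\lambda_{\min}(\boldsymbol S). \tag{2}
$$

*Proof.* The statement is invariant under translation, so take $\boldsymbol c=\boldsymbol 0$. The function

$$
\ell_i(\boldsymbol x):=\|\boldsymbol x\|^2-\|\boldsymbol x-\boldsymbol a_i\|^2+r_i^2 \tag{3}
$$

is affine with gradient $2\boldsymbol a_i$. These gradients sum to zero, so $\sum_i\ell_i$ is constant. Its value at $\boldsymbol x^\star$ is $m\|\boldsymbol x^\star\|^2+\sum_i(r_i^2-\|\boldsymbol x^\star-\boldsymbol a_i\|^2)$, which is $mR^2$ by (1). Hence

$$
f(\boldsymbol x)=\sum_{i=1}^m\left(\|\boldsymbol x\|^2-\ell_i(\boldsymbol x)\right)^2
=m\|\boldsymbol x\|^4+\Big(\sum_{i=1}^m\ell_i(\boldsymbol x)^2-2mR^2\|\boldsymbol x\|^2\Big). \tag{4}
$$

The first term on the right has Hessian $4m(\|\boldsymbol x\|^2\boldsymbol I+2\boldsymbol x\boldsymbol x^T)\succeq\boldsymbol 0$, which vanishes at $\boldsymbol x=\boldsymbol 0$. The second has the constant Hessian $8\boldsymbol S-4mR^2\boldsymbol I$. Thus $\nabla^2f$ is positive definite everywhere exactly when $8\boldsymbol S-4mR^2\boldsymbol I\succ\boldsymbol 0$, which is (2). □

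The proof explains why a global property of $f$ is settled at a single point. Apart from a quadratic, $f$ consists only of $m\|\boldsymbol x-\boldsymbol c\|^4$, which never reduces the curvature and adds none at the centroid. The following example makes this visible.

**Example 1.** *Take the four anchors $(\pm1,0)$ and $(0,\pm1)$, with $\boldsymbol w=\boldsymbol 0$. Then $\ell_i(\boldsymbol x)=\|\boldsymbol x^\star\|^2+2\boldsymbol a_i^T(\boldsymbol x-\boldsymbol x^\star)$ and $\boldsymbol S=2\boldsymbol I$, so (4) becomes*

$$
f(\boldsymbol x)=4\|\boldsymbol x\|^4+\left(8\|\boldsymbol x-\boldsymbol x^\star\|^2-8\|\boldsymbol x^\star\|^2\|\boldsymbol x\|^2+4\|\boldsymbol x^\star\|^4\right).
$$

*The quadratic part has Hessian $16(1-\|\boldsymbol x^\star\|^2)\boldsymbol I$. Hence $f$ is strongly convex precisely when the source lies in the open unit disk.*

The argument also gives the exact modulus of strong convexity, which is implicit in [5] as well.

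**Corollary 1.** *Let $\mu:=8\lambda_{\min}(\boldsymbol S)-4mR^2$. Then $f$ is convex if and only if $\mu\ge0$. It is strongly convex if and only if $\mu>0$, in which case its largest modulus is $\mu$.*

*Proof.* By (4), we have $\nabla^2f(\boldsymbol x)\succeq\nabla^2f(\boldsymbol c)=8\boldsymbol S-4mR^2\boldsymbol I$ for all $\boldsymbol x$. Thus $\mu$ is the largest real number such that $\nabla^2f\succeq\mu\boldsymbol I$ everywhere. □

## 3. Estimation Performance

The functions (3) also shorten the proof of the other theorem in [5], which bounds the distance from a minimizer of (LS) to the source. Condition (2) is not needed here.

**Theorem 2.** *Suppose that $\{\boldsymbol a_i-\boldsymbol c\}_{i=1}^m$ spans $\mathbb R^d$, and put*

$$
J:=\max_i\|\boldsymbol x^\star-\boldsymbol a_i\|,\qquad
K:=\lambda_{\min}\Big(\sum_{i=1}^{m-1}(\boldsymbol a_{i+1}-\boldsymbol a_i)(\boldsymbol a_{i+1}-\boldsymbol a_i)^T\Big)^{-1/2}.
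$$

*Every $\hat{\boldsymbol x}$ with $f(\hat{\boldsymbol x})\le f(\boldsymbol x^\star)$, and in particular every global minimizer of (LS), satisfies*

$$
\|\hat{\boldsymbol x}-\boldsymbol x^\star\|\le\frac{2J\|\boldsymbol w\|+\|\boldsymbol w\|^2}{\sqrt{\lambda_{\min}(\boldsymbol S)}}\le4JK\|\boldsymbol w\|+2K\|\boldsymbol w\|^2. \tag{5}
$$

Three remarks precede the proof. First, $K$ is finite because each $\boldsymbol a_i-\boldsymbol c$ is a linear combination of consecutive differences of anchors. The sum defining $K$ is printed with upper limit $m$ in [5], but the proof there uses the $m-1$ differences above. Second, the bound in [5] is $4JK\sqrt m\|\boldsymbol w\|+2K\|\boldsymbol w\|^2$, which follows from (5). Third, we keep from [5] the idea of cancelling $\|\boldsymbol x\|^2$ and comparing $f(\hat{\boldsymbol x})$ with $f(\boldsymbol x^\star)$. We cancel by orthogonality, which removes the need for an intermediate linear estimator.

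*Proof of Theorem 2.* Take $\boldsymbol c=\boldsymbol 0$. Let $\boldsymbol p(\boldsymbol x)\in\mathbb R^m$ have entries $\|\boldsymbol x\|^2-\ell_i(\boldsymbol x)$, so that $f=\|\boldsymbol p\|^2$. Put $\boldsymbol h=\hat{\boldsymbol x}-\boldsymbol x^\star$ and $u_i=\boldsymbol a_i^T\boldsymbol h$. Then

$$
\boldsymbol p(\hat{\boldsymbol x})-\boldsymbol p(\boldsymbol x^\star)=\left(\|\hat{\boldsymbol x}\|^2-\|\boldsymbol x^\star\|^2\right)\boldsymbol 1-2\boldsymbol u.
$$

The two terms on the right are orthogonal because $\sum_iu_i=0$. Since $\|\boldsymbol u\|^2=\boldsymbol h^T\boldsymbol S\boldsymbol h$ and $\|\boldsymbol p(\hat{\boldsymbol x})\|\le\|\boldsymbol p(\boldsymbol x^\star)\|$, we obtain

$$
\sqrt{\lambda_{\min}(\boldsymbol S)}\,\|\boldsymbol h\|\le\|\boldsymbol u\|\le\tfrac12\|\boldsymbol p(\hat{\boldsymbol x})-\boldsymbol p(\boldsymbol x^\star)\|\le\|\boldsymbol p(\boldsymbol x^\star)\|.
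$$

The entries of $-\boldsymbol p(\boldsymbol x^\star)$ are $2w_i\|\boldsymbol x^\star-\boldsymbol a_i\|+w_i^2$, so $\|\boldsymbol p(\boldsymbol x^\star)\|\le2J\|\boldsymbol w\|+\|\boldsymbol w\|^2$. This proves the first inequality in (5).

For the second, the inequality $(s-t)^2\le2s^2+2t^2$ gives

$$
\sum_{i=1}^{m-1}\left(\boldsymbol v^T\boldsymbol a_{i+1}-\boldsymbol v^T\boldsymbol a_i\right)^2\le4\boldsymbol v^T\boldsymbol S\boldsymbol v\qquad\text{for all }\boldsymbol v\in\mathbb R^d.
$$

Hence $K^{-2}\le4\lambda_{\min}(\boldsymbol S)$, that is, $\lambda_{\min}(\boldsymbol S)^{-1/2}\le2K$. □

## 4. Conclusion

With the origin at the centroid of the anchors, the affine parts of the residuals in (LS) have a constant sum. Evaluating that sum at the source and expanding one square proves the criterion of Pun and So in full. For affinely spanning anchors, the same fact yields a sharper form of their estimation error bound.
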